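# Sharp Concentration for Heavy-Tailed Sums under a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an explicit concentration inequality for sums of centered random variables with finite variance and right tails $\mathbb P(X_i>t)\le e^{-I(t)}$. The summands may be functions of any Markov chain with an $L^2$ spectral gap, and $I$ need only be nondecreasing and unbounded. For independent summands, the inequality contains the main theorem of Bakhshizadeh, Maleki and de la Peña and removes its loss between the Gaussian and heavy-tailed regimes. For dependent summands, it yields the exact worst-case exponent in both regimes and in the transition between them, whenever $\liminf I(t)/\log t>2$. For Weibull tails we also find the exact exponent over reversible chains, which is strictly larger.

## 1 Introduction

Sums of heavy-tailed variables arise throughout statistics and optimization, and the samples often come from a Markov chain. Bakhshizadeh, Maleki and de la Peña [3] used truncation to bound the tail of an i.i.d. sum $S_m$ in terms of a variance proxy and a function $I$ with $\mathbb P(X_i>t)\le e^{-I(t)}$. Their theorem has two limitations.

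1. It requires independence.
2. For Weibull tails its exponent is correct for small and for large deviations, but not where the two regimes meet.

We remove both. Let $\rho$ bound the maximal correlation between consecutive states of the chain. When $\rho>0$, the single large summand of the independent theory becomes a cluster of large summands. We show that, in the worst case, a cluster of total size $y$ has exponent $I_\rho(y)$, where
$$\int_0^{I_\rho(y)}I^{-1}(u)\,du=y\log(1/\rho).$$
The worst-case exponent of $\mathbb P(S_m>x)$ comes from dividing $x$ optimally between one cluster and a Gaussian fluctuation.

For independent sums, the truncation method is surveyed in [16]. The exponent in the transition is due to A. V. Nagaev [15]; see also [6]. For bounded functions of chains with a spectral gap, Hoeffding and Bernstein inequalities with the optimal variance proxy were proved in [12, 8, 10], and we use the operator factorization of those papers (see also [11]). For unbounded functions, the closest results are [13, 1, 17]. For Weibull tails, [13] and [1] give the right order of the exponent but not its constant. Exact constants are known for particular queues, reflected walks and diffusions [9, 4, 5], where one large excursion produces the deviation. Our lower bounds use that mechanism. To our knowledge, the exact exponent under a spectral gap alone is new, both with and without reversibility.

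## 2 Our main contributions

### 2.1 Concentration

Fix $0\le\rho<1$, $\sigma>0$, and a nondecreasing unbounded function $I:(0,\infty)\to[0,\infty)$.

**Definition 1.** The sequence $(X_i)$ belongs to $\mathcal M(\rho,\sigma,I)$ if
$$\mathbb EX_i=0,\qquad \mathbb EX_i^2\le\sigma^2,\qquad \mathbb P(X_i>t)\le e^{-I(t)}\quad(t>0),$$
and $X_i=f_i(Z_i)$ for a Markov chain $(Z_i)$ such that
$$\big\|\mathbb E[f(Z_{i+1})\mid Z_i]\big\|_2\le\rho\,\|f(Z_{i+1})\|_2\quad\text{whenever }\mathbb Ef(Z_{i+1})=0.\tag{1}$$

The chain need not be homogeneous or reversible, and $\rho=0$ means independence. Write $S_m=\sum_{i\le m}X_i$, $\mathbb N=\{1,2,\dots\}$, and
$$\kappa=\log\frac1\rho\in(0,\infty],\qquad \sigma_\rho^2=\frac{1+\rho}{1-\rho}\sigma^2,\qquad Q(u)=\inf\{t>0:I(t)\ge u\}.$$

Then $\mathbb P(X_i>Q(u))\le e^{-u}$. Attaching independent uniform variables to the states preserves (1), stationarity and reversibility. By the quantile transform, we may therefore assume that
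$$X_i\le Q(H_i),\quad\text{where $H_i$ is a standard exponential variable and a function of }Z_i.$$
The letter $H$ denotes a standard exponential variable.

For $L,\lambda\ge0$ with $\lambda L<\kappa$, define
$$v(L,\lambda)=\max_{i\le m}\mathbb E\big[X_i^2\,\omega(\lambda (X_i)_+);\,X_i\le L\big],\qquad \omega(y)=e^y\,\frac{1+\rho e^y}{1-\rho e^y}.$$
Let $D_i$ be the operator on square-integrable functions of $Z_i$ that fixes constants and multiplies centered functions by $\sqrt\rho$. Inside operator products, a function denotes multiplication by that function.

**Lemma 1.** *Let $\phi(s)=s-1+\rho(s-1)^2/(1-\rho s)$, and let $g\ge0$ be a function of $Z_i$ with $\sup g<1/\rho$. Then*
$$\|D_igD_i\|\le1+(\mathbb E\phi(g))_+.$$
*If $g\le e^{\lambda X_i}\mathbf 1\{X_i\le L\}$ with $L,\lambda\ge 0$ and $\lambda L<\kappa$, then $\mathbb E\phi(g)\le\lambda^2v(L,\lambda)/2$.*

*Proof.* The operator is positive semidefinite. For $f=a+f_0$ with $a$ constant and $f_0$ centered,
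$$\langle D_igD_if,f\rangle=\mathbb E\big[a^2g+2a\sqrt\rho\,(g-1)f_0+\rho gf_0^2\big].$$
The middle term is at most $(1-\rho g)f_0^2+a^2\rho(g-1)^2/(1-\rho g)$. So the form is at most $a^2(1+\mathbb E\phi(g))+\mathbb Ef_0^2$, which proves the first claim.

The function $\phi$ is increasing, since $\phi'(s)=(1-\rho)^2/(1-\rho s)^2$. From $e^y-1-y\le y^2e^{y_+}/2$ and $|e^y-1|\le|y|e^{y_+}$ we get $\phi(e^y)\le y+y^2\omega(y_+)/2$. Apply this to $y=\lambda X_i\mathbf 1\{X_i\le L\}$, whose mean is nonpositive. ∎

For $u>0$ let $n_u=\lceil u/\kappa\rceil$, $h_0(u)=u$, and
$$h_k(u)=\max\big\{u-k\kappa,\ \kappa+\log((u+1)n_u^2)\big\},\qquad1\le k\le n_u.$$
Define
$$G(u)=\sum_{k=0}^{n_u}Q(h_k(u)),\qquad \Psi_u(z)=\sup_{\lambda\ge0,\ \lambda Q(u)<\kappa}\Big\{\lambda z-\frac m2\lambda^2v(Q(u),\lambda)\Big\}.$$
Here $G(u)$ bounds the size of a cluster with exponent $u$, and $\Psi_u\ge0$ is the Chernoff exponent after truncation at $Q(u)$. If $\rho=0$, then $n_u=0$ and $G=Q$.

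**Theorem 1 (Concentration under a spectral gap).** *For every sequence in $\mathcal M(\rho,\sigma,I)$, every $m\ge1$, $x\ge0$ and $u_0>0$,*
$$\mathbb P(S_m>x)\le e^{-\Psi_{u_0}(x)}+m\sum_{u\in u_0+\mathbb N}(e-1+41un_u^2)\,e^{-u-\Psi_u(x-G(u))}.\tag{2}$$

The proof is in Section 5.1.

**Remark 1.** For i.i.d. summands take $\rho=0$ and $u_0=I(L)$, and discard the terms $\Psi_u$ in the series. This gives
$$\mathbb P(S_m>x)\le e^{-\lambda x+m\lambda^2v(L,\lambda)/2}+me^{-I(L)}.$$
Here $v(L,\lambda)$ equals the quantity $k(L,\lambda)$ of [3]. Theorem 1 of [3], for centered variables, is this bound at particular values of $L$ and $\lambda$.

### 2.2 Applications of Theorem 1

For $0<\rho<1$ put
$$\Gamma(u)=\frac1\kappa\int_0^uQ(s)\,ds,\qquad I_\rho(y)=\inf\{u\ge0:\Gamma(u)\ge y\}.$$
Since $Q$ increases to infinity, $I_\rho$ is concave and $I_\rho(y)=o(y)$, however irregular $I$ is. Two examples are
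$$I(t)=ct^{1/\alpha}\ \Rightarrow\ I_\rho(y)=\big((\alpha+1)\kappa c^\alpha y\big)^{\frac1{\alpha+1}},\qquad I(t)=\gamma(\log t)_+\ \Rightarrow\ I_\rho(y)=\gamma\log\Big(1+\frac{\kappa y}\gamma\Big).$$

**Corollary 1.** *Let $0<\rho<1$, $0<\beta<1$ and $m\ge2$. Let $\bar v>0$ satisfy $v(Q(u),\lambda)\le\bar v$ whenever $u\ge\log m$ and $\lambda Q(u)\le\beta\kappa$. Then, for all $x\ge0$,*
$$\mathbb P(S_m>x)\le C_{\rho,\beta}(\log m)^6\exp\Big(-\min_{0\le y\le x}\Big\{\beta\,(I_\rho(y)-\log m)_++\frac{(x-y)^2}{2m\bar v}\Big\}\Big).$$

*Proof.* Call the minimum $r$. Taking $y=\min(x,\Gamma(s))$ shows that
$$r\le\beta(s-\log m)+\frac{(x-\Gamma(s))_+^2}{2m\bar v}\qquad(s\ge\log m).\tag{3}$$
Maximizing $\lambda z-m\bar v\lambda^2/2$ over $\lambda\ge0$ with $\lambda Q(u)\le\beta\kappa$ gives, for $u\ge\log m$,
$$\Psi_u(z)\ge\min_{d\ge0}\Big\{\beta d+\frac{(z-dQ(u)/\kappa)_+^2}{2m\bar v}\Big\}.\tag{4}$$

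Let $u^*=u+3\kappa+\log((u+1)n_u^2)$. Then $h_k(u)\le u^*-(k+1)\kappa$ for $k\le n_u$. Monotonicity of $Q$ gives $G(u)+dQ(u)/\kappa\le\Gamma(u^*+d)$. By (3) and (4), $\Psi_u(x-G(u))\ge r-\beta(u^*-\log m)$. Thus, for any $u_0\ge\log m$,
$$\mathbb P(S_m>x)\le e^{-\Psi_{u_0}(x)}+C_\rho\,e^{-r}\sum_{u\in u_0+\mathbb N}u^6e^{-(1-\beta)(u-\log m)}.\tag{5}$$
Take $u_0=\log m$. Since $dQ(u_0)/\kappa\le\Gamma(u_0+d)$, (3) and (4) also give $\Psi_{u_0}(x)\ge r$. ∎

**Remark 2.** One may always take $\bar v=\omega(\beta\kappa)\sigma^2$. More precisely, if $Q(u)>0$ and $\lambda Q(u)\le\beta\kappa$, then
$$v(Q(u),\lambda)\le\sigma_\rho^2+\mathbb E\Big[Q(H)^2\big\{\omega\big(\beta\kappa\min\{1,Q(H)/Q(u)\}\big)-\omega(0)\big\}\Big].$$
If $\mathbb EQ(H)^2<\infty$, the last term tends to zero as $u\to\infty$, by dominated convergence. Then $\bar v=\sigma_\rho^2/\beta$ is admissible for large $m$, uniformly over $\mathcal M(\rho,\sigma,I)$.

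**Corollary 2.** *Let $\rho=0$ and $I(t)=ct^{1/\alpha}$ with $\alpha>1$. For each $\beta\in(0,1)$ there is $C=C(\alpha,\beta,c,\sigma)$ such that, for all $m$ and $x\ge0$,*
$$\mathbb P(S_m>x)\le Cm\exp\Big(-\beta\min_{0\le y\le x}\Big\{I(y)+\frac{(x-y)^2}{2m\sigma^2}\Big\}\Big).$$

*Proof.* Let $\lambda_u=\beta u/Q(u)$, which decreases to zero. On $\{X_i\le Q(u)\}$ we have $\lambda_uX_i\le\beta H_i$. Since $\mathbb E[Q(H)^2e^{\beta H}]<\infty$, dominated convergence as in Remark 2 gives a constant $u_0$ such that $v(Q(u),\lambda_u)\le\sigma^2/\beta$ for $u\ge u_0$.

Hence (4) holds for $u\ge u_0$, with $\bar v=\sigma^2/\beta$ and with $u$ in place of $\kappa$. Write the claimed bound as $Cme^{-r}$. Since $Q(u)+dQ(u)/u\le Q(u+d)$, we get $\Psi_u(x)\ge\Psi_u(x-Q(u))\ge r-\beta u$. Now sum the series in (2). ∎

### 2.3 Large deviation

For a function $J$, set
$$R_m(x;J)=\min_{0\le y\le x}\Big\{(J(y)-\log m)_++\frac{(x-y)^2}{2m\sigma_\rho^2}\Big\}.$$

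**Theorem 2 (Worst-case exponent).** *Let $0<\rho<1$ and $\liminf_{t\to\infty}I(t)/\log t>2$. If $x_m/\sqrt m\to\infty$ and $I_\rho(x_m)=o(m)$, then*
$$\lim_{m\to\infty}\frac{-\log\sup_{\mathcal M(\rho,\sigma,I)}\mathbb P(S_m>x_m)}{R_m(x_m;I_\rho)}=1.$$
*Moreover, for each $\varepsilon>0$ there is a single stationary sequence in $\mathcal M(\rho,\sigma,I)$ such that $\limsup\,[-\log\mathbb P(S_m>x_m)]/R_m(x_m;I_\rho)\le1+\varepsilon$ for all such $(x_m)$.*

The range includes every sequence with $\sqrt m\ll x_m=O(m)$.

For reversible chains, define $b>0$ by $\cosh b=1/\rho$, and put
$$K(\theta)=-\log(\rho\cosh b\theta),\qquad I_\rho^{\rm rev}(y)=\inf_{\mu>0}\Big\{\mu y+\int_0^1I\big(K(\theta)/\mu\big)\,d\theta\Big\}.$$
On $[0,1]$ the function $K$ is strictly concave and decreases from $\kappa$ to $0$. For $I(t)=ct^{1/\alpha}$,
$$I_\rho^{\rm rev}(y)=(\alpha+1)\Big(\frac{cM}\alpha\Big)^{\frac\alpha{\alpha+1}}y^{\frac1{\alpha+1}},\qquad M=\int_0^1K(\theta)^{1/\alpha}d\theta.\tag{6}$$

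**Theorem 3 (Reversible chains).** *Let $0<\rho<1$ and $I(t)=ct^{1/\alpha}$ with $c,\alpha>0$. Restrict $\mathcal M(\rho,\sigma,I)$ to sequences $X_i=f(Z_i)$ with $(Z_i)$ stationary and reversible. Then both conclusions of Theorem 2 hold with $I_\rho^{\rm rev}$ in place of $I_\rho$.*

## 3 Discussion of the sharpness of Theorem 1

The upper bound in Theorem 2 is deduced from (2). So, under the assumptions of Theorem 2, no bound depending only on $(\rho,\sigma,I)$ has an asymptotically better exponent. We illustrate the results with $I(t)=ct^{1/\alpha}$.

**Independent summands.** Let $\alpha>1$ and choose $x$ with $x^2/(2m\sigma^2)=I(x)$. As $m\to\infty$ and $\beta\to1$, the exponent in [3] is asymptotic to $\frac34I(x)$. Corollary 2 gives
$$I(x)\min_{0\le s\le1}\{s^{1/\alpha}+(1-s)^2\},$$
which is strictly larger. For $\alpha=2$ it is about $0.93\,I(x)$. This is the true exponent for Weibull summands [15, 6].

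**Dependent summands.** For $\rho>0$, the Gaussian regime ends at $x\asymp m^{(\alpha+1)/(2\alpha+1)}$. For $m^{(\alpha+1)/(2\alpha+1)}\ll x\ll m^{\alpha+1}$, the exponent is given by (6) with the following values of $M$. The *lazy chain* stays in place with probability $\rho$ and otherwise draws a fresh state.

| Chains | $M$ | Exponent for $\alpha=c=1$, to leading order as $\rho\uparrow1$ |
|---|---|---|
| All, worst case | $\frac{\alpha}{\alpha+1}\kappa^{1/\alpha}$ | $\sqrt{2\kappa x}$ |
| Reversible, worst case | $\int_0^1K^{1/\alpha}$ | $\sqrt{8\kappa x/3}$ |
| Lazy chain (Remark 3) | at least $\kappa^{1/\alpha}$ | at least $\sqrt{4\kappa x}$ |

The three values are strictly increasing, because $\kappa(1-\theta)<K(\theta)<\kappa$ on $(0,1)$. The lazy chain governs the optimal bounds for bounded functions [12, 8], but here it is not extremal even among reversible chains.

## 4 Comparison of Theorem 1 with existing inequalities

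We keep $I(t)=ct^{1/\alpha}$ and $\rho>0$.

### 4.1 Theorem 1.1 of Jiang, Sun and Fan [10]

For $|X_i|\le L$, this theorem bounds the moment generating function in the range $\lambda L<(1-\rho)/5$, with variance proxy $\sigma_\rho^2$. It can be applied to unbounded variables by truncation and a union bound. Even with the wider range $\lambda L<\kappa$ of Lemma 1, that argument gives an exponent of at most
$$\max_L\min\{I(L),\kappa x/L\}=(\kappa c^\alpha x)^{1/(\alpha+1)}.$$
This is smaller than $I_\rho(x)$ by the factor $(\alpha+1)^{1/(\alpha+1)}$.

### 4.2 Merlevède, Peligrad and Rio [13], and Adamczak and Bednorz [1]

Both papers obtain a term $\exp(-x^{1/(\alpha+1)}/C)$, so the power of $x$ in Theorem 2 is known. The first treats mixing sequences, a wider class than ours, with unspecified constants. The second uses drift and minorization conditions. Its Gaussian term contains the actual asymptotic variance, which can be smaller than $\sigma_\rho^2$. Neither identifies the best $C$ or the exponent in the transition.

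### 4.3 Theorem 1.1 of Naor, Rao and Regev [17]

For finite stationary chains and $q\ge2$, this theorem gives $\|S_m\|_q\le C\sqrt{qm/(1-\rho)}\,\|X_1\|_q$. With two-sided Weibull tails and $x=mt$, it yields an exponent of order $m^{1/(2\alpha+1)}$. The exponent in Theorem 2 has order $m^{1/(\alpha+1)}$.

## 5 Proofs of our main results

### 5.1 Proof of Theorem 1

Let $P_lf=\mathbb E[f(Z_{l+1})\mid Z_l]$. As in [12, 8], write $P_l=D_lC_lD_{l+1}$. The operator $C_l$ fixes constants and acts on centered functions as $P_l/\rho$, or as $0$ if $\rho=0$. By (1), $C_l$ and its adjoint are contractions. Both fix constants and map centered functions to centered functions.

**Lemma 2.** *Let $g_l\ge0$ be bounded functions of $Z_l$, and let $T_l=D_lg_lD_l$. Then $\mathbb E\prod_{l\le m}g_l\le\prod_l\|T_l\|$.*

*Suppose also that $i\le j$, that $g_i$ and $g_j$ are indicators of events of probability at most $p$, and that $g_l=1$ for $i-a\le l<i$ and $j<l\le j+a$, where $a\ge0$ is an integer. Then*
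$$\mathbb E\prod_{l\le m}g_l\le(p+\rho^{2a+1})\,(p+\rho)^{\mathbf 1\{i<j\}}\prod_{l\ne i,j}\|T_l\|.$$

*Proof.* The expectation equals $\langle1,T_1C_1T_2\cdots C_{m-1}T_m1\rangle$, which gives the first claim.

For the second, write $T_j=(g_jD_j)^*(g_jD_j)$, and likewise for $T_i$. If $f=s+f_0$ with $s$ constant and $f_0$ centered, then
$$\|g_jD_jf\|_2\le\sqrt p\,|s|+\sqrt\rho\,\|f_0\|_2.$$
In particular $\|g_jD_j\|\le\sqrt{p+\rho}$. Each of $T_{j+1},\dots,T_{j+a}$ fixes constants and multiplies centered functions by $\rho$. So Cauchy–Schwarz gives
$$\|g_jD_jC_jT_{j+1}\cdots T_m1\|_2\le\sqrt{p+\rho^{2a+1}}\prod_{l>j}\|T_l\|.$$
This also holds if $j+a\ge m$, when the vector on the left is $g_j$. The same argument applies to the adjoint product to the left of $i$. If $i<j$, the two remaining factors $g_iD_i$ and $(g_jD_j)^*$ contribute $p+\rho$. ∎

To prove the theorem, we locate a cluster, remove it and two short buffers from the sum, and apply the exponential Markov inequality to the rest.

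*Step 1: locating a cluster.* Let $E_u$ be the following event: for each $0\le k\le n_u$, every interval $[i,j]\subset[1,m]$ with $j-i\le un_u$ contains at most $k$ indices $l$ with $H_l>h_k(u)$. On $E_u$ we have $\max_lH_l\le u$. Ordering the $H_l$ also shows that, on $E_u$,
$$\sum_{l\in\mathcal D}X_l\le G(u)\quad\text{if }|\mathcal D|\le n_u+1\text{ and }\operatorname{diam}\mathcal D\le un_u.\tag{7}$$

Almost surely $E_u$ holds for all large $u$. Hence $E_{u_0}$ and the events $E_u\setminus E_{u-1}$, $u\in u_0+\mathbb N$, cover the sample space up to a null set. Lemmas 1 and 2 give $\mathbb P(S_m>x,E_{u_0})\le e^{-\Psi_{u_0}(x)}$.

Fix $u\in u_0+\mathbb N$, and put $w=u-1$ and $n=n_w$. If $E_w$ fails, then one of the events $B_{ijk}$ occurs, with $0\le k\le n$ and $i\le j\le i+wn$. Here $B_{ijk}$ says that exactly $k+1$ indices $l\in[i,j]$ satisfy $H_l>h_k(w)$, and that $i$ and $j$ are among them. Thus $i=j$ exactly when $k=0$.

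*Step 2: removing it.* Let $a\ge0$ be the least integer with $(2a+k+1)\kappa\ge w$. Minimality gives $2a+k\le n$. Let $\mathcal D$ consist of those $k+1$ indices, the $a$ indices before $i$, and the $a$ indices after $j$, intersected with $[1,m]$. It has at most $n+1$ elements and diameter at most $wn+n\le un_u$, so (7) applies.

Fix $\lambda\ge0$ with $\lambda Q(u)<\kappa$. Set $g_l=e^{\lambda X_l}\mathbf 1\{H_l\le u\}$ and $\Lambda=\lambda^2v(Q(u),\lambda)/2$. Then
$$\mathbb P(S_m>x,E_u\cap B_{ijk})\le e^{-\lambda(x-G(u))}W_{ijk},\qquad W_{ijk}=\mathbb E\Big[\mathbf 1_{E_u\cap B_{ijk}}\prod_{l\notin\mathcal D}g_l\Big].$$

*Step 3: the case $k=0$.* Apply Lemmas 1 and 2 with the indicator of $\{w<H_i\le u\}$ at position $i$. Since $\rho^{2a+1}\le e^{-w}\mathbf 1\{\rho>0\}$,
$$W_{ii0}\le\big(e-1+e\,\mathbf 1\{\rho>0\}\big)e^{-u+m\Lambda}.$$

*Step 4: the case $k\ge1$.* Now $\rho>0$. Put $A_l=\{H_l>h_k(w)\}$, $p=e^{-h_k(w)}$ and $z=n/((n+1)\rho)$. The definitions of $h_k$ and $a$ give
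$$p\le\frac\rho{(w+1)n^2},\qquad p+\rho\le\frac1z,\qquad p+\rho^{2a+1}\le2e^{-w}\rho^{-k}.$$
Define $\tilde g_l=g_l\mathbf 1_{A_l^c}+z\mathbf 1_{A_l}$ for $i<l<j$. Let $\tilde g_l=\mathbf 1_{A_l}$ for $l\in\{i,j\}$, let $\tilde g_l=1$ on the two buffers, and let $\tilde g_l=g_l$ elsewhere. Then $W_{ijk}\le z^{-(k-1)}\mathbb E\prod_l\tilde g_l$.

We have $\phi(z)-\phi(0)=(1-\rho)^2z/(1-\rho z)\le n/\rho$. So, for $i<l<j$,
$$\mathbb E\phi(\tilde g_l)\le\Lambda+\frac{pn}\rho\le\Lambda+\frac1{(w+1)n}.$$
There are at most $wn$ such indices. Lemmas 1 and 2 therefore give
$$W_{ijk}\le2e^{-w}(\rho z)^{-k}e^{m\Lambda+1}\le2e^3e^{-u+m\Lambda},$$
where we used $(\rho z)^{-k}\le(1+1/n)^n\le e$.

There are at most $mwn^2$ triples with $k\ge1$, and $2e^3<41$. Adding the two cases,
$$\mathbb P(S_m>x,E_u\setminus E_{u-1})\le m(e-1+41un_u^2)\,e^{-u-\lambda(x-G(u))+m\Lambda}.$$
Optimizing over $\lambda$ and summing over $u$ proves (2). ∎

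### 5.2 Proof of Theorem 2

Write $V=m\sigma_\rho^2$. For some $\gamma>2$ we have $Q(u)=O(e^{u/\gamma})$, so $\mathbb EQ(H)^2<\infty$. Fix $\delta>0$ with $1+\delta<\gamma/2$, and put $u_0=(1+\delta)\log m$. Then
$$(\log m)^2Q(u_0)=o(\sqrt m),\qquad \Gamma(u_0)=o(\sqrt m).\tag{8}$$
If $J\ge I_\rho$, then $J(y)\le u_0$ implies $y\le\Gamma(u_0)$. Hence $R_m(x_m;J)\to\infty$.

**Upper bound on the probability.** Let $R=R_m(x_m;I_\rho)$. By Remark 2, for large $m$ we may use (5) with $\bar v=\sigma_\rho^2/\beta$, so that $r=\beta R$. With the present $u_0$, the series in (5) tends to zero. By (4),
$$\Psi_{u_0}(x_m)\ge\beta\min_{d\ge0}\Big\{d+\frac{(x_m-dQ(u_0)/\kappa)_+^2}{2V}\Big\}.$$
For $d\le(\log m)^2$, (8) shows that the expression in braces is at least $(1-o(1))x_m^2/(2V)\ge(1-o(1))R$. For larger $d$ we have $d\ge(1-o(1))(d+\delta\log m)$, and (3) with $s=u_0+d$ gives the same lower bound. Thus $\mathbb P(S_m>x_m)\le e^{-(\beta-o(1))R}$ uniformly over the class. Let $\beta\uparrow1$.

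**Lower bound on the probability.** Let $Y$ be a stationary chain on a countable set, satisfying (1), with a distinguished state $0$. Let $h\ge0$ be a function on its states with $h(0)=0$. An *excursion* is a path from $0$ to $0$ that avoids $0$ in between. Its *area* is the sum of $Q(h)$ along it. Call $Y$ an *$\varepsilon$-chain for $J$* if the following hold.

- (i) $\mathbb P(Y_1\ne0)\le\varepsilon$, and $\mathbb P(h(Y_1)>t)\le\varepsilon e^{-t}$ for $t\ge0$.
- (ii) For all large $y$ there is a set of excursions of area at least $y$ and length $O(J(y))$, such that one of them starts at a given time with probability at least $e^{-(1+\varepsilon)J(y)}$.

**Lemma 3.** *Let $J\ge I_\rho$ be concave and nondecreasing, with $J(0)=0$ and $J(y)=o(y)$. Let $Y$ be an $\varepsilon$-chain for $J$, with $\varepsilon$ small. Then there is a stationary sequence in $\mathcal M(\rho,\sigma,I)$, reversible if $Y$ is, such that*
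$$\limsup_m\frac{-\log\mathbb P(S_m>x_m)}{R_m(x_m;J)}\le1+C\varepsilon$$
*whenever $x_m/\sqrt m\to\infty$ and $J(x_m)=o(m)$. The constant $C$ depends only on $\sigma$ and $I$.*

*Proof.* Let $\eta_i=(Q(h(Y_i))-1)_+$ and $\bar\eta_i=\eta_i-\mathbb E\eta_i$. By (i), $\operatorname{Var}\eta_i\le\varepsilon\mathbb EQ(H)^2$.

Let $(\xi_i)$ be an independent stationary lazy chain taking the values $1,-a,0$ with probabilities $q,\ q/a,\ 1-q-q/a$. Choose $q\le e^{-I(1)}/2$ small, and choose $a$ so that $q(1+a)=\sigma^2-\operatorname{Var}\eta_i$. Then $X_i=\xi_i+\bar\eta_i$ is centered with variance $\sigma^2$.

The chain $(\xi_i,Y_i)$ satisfies (1), because its transition operator is a tensor product of two operators that do. If $X_i>t>0$, then $\xi_i>t$ or $Q(h(Y_i))>t$, and the latter implies $h(Y_i)>I(t)$. Each of these events has probability at most $e^{-I(t)}/2$. So $(X_i)\in\mathcal M(\rho,\sigma,I)$.

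By (1) and Chebyshev's inequality, there is $B$ such that the sum of $\bar\eta_i$ over any given interval in $[1,m]$ is below $-B\sqrt m$ with probability at most $1/8$. Let $y_m$ attain the minimum $R=R_m(x_m;J)$. We claim that, for large $m$,
$$-\log\mathbb P\Big(\sum_{i\le m}\bar\eta_i\ge y_m-2B\sqrt m\Big)\le(1+C\varepsilon)(J(y_m)-\log m)_++\log32.\tag{9}$$
If $J(y_m)\le u_0$, this follows from (8) and the choice of $B$.

Otherwise, apply (ii) with $y=(1+\varepsilon)y_m$, and let $\tau$ be the probability there. By concavity, $e^{-(1+\varepsilon)^2J(y_m)}\le\tau\le\varepsilon\le 1/4$. The excursions have length $o(y_m)$ and $o(m)$, so $\bar\eta$ sums to at least $y_m$ over the nonzero states of each.

For $i\le m/2$, let $F_i$ be the event that one of these excursions starts at time $i$, and that the sums of $\bar\eta$ before and after it are both at least $-B\sqrt m$. The Markov property and $\mathbb P(Y_1=0)\ge1/2$ give
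$$\mathbb P(F_i)\ge\tau/2,\qquad \mathbb P(F_i\cap F_j)\le2\tau^2\quad(i\ne j).$$
Bonferroni's inequality for the first $\lfloor\min\{m/2,1/(4\tau)\}\rfloor$ events gives $\mathbb P(\bigcup F_i)\ge\min(m\tau,1)/32$. Since $J(y_m)\le(1+1/\delta)(J(y_m)-\log m)$, (9) follows.

Now put $z_m=x_m-y_m+\sqrt m\,R^{1/4}$. We have $R\to\infty$, $R\le J(x_m)=o(m)$ and $(x_m-y_m)^2\le2VR$. Hence $\sqrt m\ll z_m\ll m$.

We use the classical moderate deviation principle for a centered function of an irreducible aperiodic finite chain. If its asymptotic variance is $s^2>0$ and $\sqrt m\ll z_m\ll m$, the principle states that $-\log\mathbb P(\sum_{i\le m}\xi_i>z_m)\sim z_m^2/(2ms^2)$. (It follows from the Gärtner–Ellis theorem [7, Theorem 2.3.6] and analyticity of the Perron root.) Here $s^2=\frac{1+\rho}{1-\rho}\operatorname{Var}\xi_1$, so this exponent is at most
$$(1+C\varepsilon)\frac{(x_m-y_m)^2}{2V}+o(R).$$
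Combining this with (9) by independence proves the lemma. ∎

The next lemma constructs chains that satisfy (1).

**Lemma 4.** *Let $\pi$ be a positive probability on a countable set, with $\pi(0)\ge1/2$. Let $F(x,y)\ge0$, for $x,y\ne0$, have row and column sums bounded by $\pi$. Suppose that some $d>0$ satisfies $\sum_{x\ne0}\pi(x)/d(x)\le1/2$ and*
$$\sum_{x,y\ne0}F(x,y)f(x)g(y)\le\frac12\sum_{x\ne0}(\rho-d(x))\,\pi(x)\big(f(x)^2+g(x)^2\big)\qquad(f,g\in L^2(\pi)).$$
*Then $F$ extends to the law of $(Y_1,Y_2)$ for a stationary chain with marginal $\pi$ that satisfies (1). The chain is reversible if $F$ is symmetric.*

*Proof.* Assign the missing row and column masses to $F(x,0)$ and $F(0,y)$. The remainder goes to $F(0,0)$, and is nonnegative because $\pi(0)\ge1/2$.

To bound a covariance we may assume $f(0)=g(0)=0$. Cauchy–Schwarz gives $\pi(df^2)\ge2(\pi f)^2$, and likewise for $g$. Therefore
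$$\operatorname{Cov}(f(Y_1),g(Y_2))\le\tfrac12\big[\rho\pi(f^2)-(\pi f)^2+\rho\pi(g^2)-(\pi g)^2\big]\le\tfrac\rho2(\operatorname{Var}f+\operatorname{Var}g).$$
This is equivalent to (1). ∎

It remains to construct an $\varepsilon$-chain for $I_\rho$. Its nonzero states are the pairs $(N,j)$ with $N\ge2$ and $|j|\le N$. Set
$$h(N,j)=2\kappa(N-|j|),\qquad\pi(N,j)=\varepsilon'N^{-3}e^{-h(N,j)}.$$
The only nonzero entries of $F$ between these states are
$$F\big((N,j),(N,j+1)\big)=\rho\Big(1-\frac1N\Big)\sqrt{\pi(N,j)\pi(N,j+1)}.$$
Each entry is less than both of the masses under the root. For small $\varepsilon'$, condition (i) holds and Lemma 4 applies with $d(N,j)=\rho/N$.

The excursion $0,(N,-N),\dots,(N,N),0$ has probability $\varepsilon'N^{-3}(1-1/N)^{2N}e^{-2\kappa N}$. Its area is at least
$$2\sum_{l=1}^{N-1}Q(2\kappa l)\ge\Gamma(2\kappa(N-1)).$$
Taking $N=\lceil I_\rho(y)/(2\kappa)\rceil+1$ verifies (ii). Lemma 3 completes the proof. ∎

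### 5.3 Proof of Theorem 3

Write $J=I_\rho^{\rm rev}$, $R=R_m(x_m;J)$ and $V=m\sigma_\rho^2$. Let $P$ be the transition operator of the reversible chain. In this section $H$ also denotes the function on states with $H_i=H(Z_i)$.

We first bound weighted powers of $P$ on $L^p$. The main step is a discrete-time variant of the Stroock–Varopoulos inequality [18]. We then let $p$ vary along the trajectory, an idea also used in [17].

**Lemma 5.** *Let $0\le\theta<1$, $p=2/(1-\theta)$, $0<\beta<1$ and $\Lambda\ge0$. If $0\le g\le e^{\beta K(\theta)}$ and $\|DgD\|\le e^\Lambda$, then*
$$\|(Pg)^n\|_{L^p\to L^p}\le C_{\rho,\theta,\beta}\,e^{n\Lambda}\qquad(n\ge0).$$

*Proof.* It suffices to consider bounded nonnegative functions. The map $\cosh w\mapsto\cosh\theta w$ is concave, because its derivative $\theta\sinh(\theta w)/\sinh w$ is nonincreasing in $w>0$. Its tangent at $w=b$ gives $\cosh\theta w\le A+B\cosh w$, where
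$$B=\frac{\theta\sinh\theta b}{\sinh b},\qquad A=\cosh\theta b-B\cosh b\ge0,\qquad A\rho+B=e^{-K(\theta)}.$$
For $F\ge0$ put $\psi_i=F(Z_i)^{p/2}$. Taking $w=\log(\psi_1/\psi_2)$, and using continuity at zero,
$$\tfrac12\big(F(Z_1)^{p-1}F(Z_2)+F(Z_2)^{p-1}F(Z_1)\big)\le A\psi_1\psi_2+\tfrac B2(\psi_1^2+\psi_2^2).$$
Reversibility and (1) now give
$$\langle F^{p-1},PF\rangle\le e^{-K(\theta)}\|F\|_p^p+A\|F\|_{p/2}^p.\tag{10}$$

Fix $r$ with $e^{-K(\theta)}<r<e^{-\beta K(\theta)}$, and take $F=\sum_{j=0}^kr^{-j}P^jf$. Then $rF\le rf+PF$. Pair this with $F^{p-1}$ and use (10) and Hölder's inequality to get
$$(r-e^{-K(\theta)})\|F\|_p\le\|f\|_p+A\|F\|_{p/2}\le\|f\|_p+A(k+1)r^{-k}\|f\|_{p/2}.$$
Also $P^kf\le r^kF$, and $\|f\|_{p/2}\le\zeta\|f\|_p+C_{\zeta,p}\|f\|_1$ for every $\zeta>0$. Choosing $k$ large and then $\zeta$ small yields
$$e^{k\beta K(\theta)}\|P^kf\|_p\le\tfrac12\|f\|_p+C\|f\|_1.\tag{11}$$

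Let $f_n=(Pg)^nf$. The factorization in Section 5.1 gives $\|f_n\|_2\le e^{\kappa+n\Lambda}\|f\|_2$. Since $f_{n+k}\le e^{k\beta K(\theta)}P^kf_n$, (11) gives
$$\|f_{n+k}\|_p\le\tfrac12\|f_n\|_p+Ce^{\kappa+n\Lambda}\|f\|_p.$$
Iterating, with $\|f_n\|_p\le e^{k\kappa}\|f\|_p$ for $n<k$, proves the lemma. ∎

**Upper bound on the probability.** If $x_m\le\sqrt m\log m$, the minimizers in $R$ and in $R_m(x_m;I_\rho)$ are at most a power of $\log m$. Both quantities are then asymptotic to $x_m^2/(2V)$, and Theorem 2 applies. So assume $x=x_m>\sqrt m\log m$, in which case $R/\log m\to\infty$.

Fix $\beta<1$ and an integer $N\ge2$. Let $u\ge\log m$ and $0<\mu\le\mu_u:=\kappa/Q(u)$. Put
$$g=e^{\beta\mu f}\mathbf 1\{H\le u\},\qquad\Lambda=\frac{\beta\mu^2\sigma_\rho^2}2,\qquad A_u(\mu)=\int_0^1\min\{u,I(K(\theta)/\mu)\}\,d\theta.$$
By Lemma 1 and Remark 2, $\|DgD\|\le e^\Lambda$ for large $m$. The same bound holds for any smaller nonnegative function.

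For $1\le j\le N$ set
$$\theta_j=1-j/N,\qquad p_j=2N/j,\qquad \ell_j=\min\{u-1,I(K(\theta_j)/\mu)\}.$$
Consider the function $w_i=\mathbf 1\{H>u-1\}\,(Pg)^{i-1}1$. By reversibility,
$$w_i(Z_i)=\mathbf 1\{H_i>u-1\}\,\mathbb E\Big[\prod_{l<i}g(Z_l)\,\Big|\,Z_i\Big].$$
Decompose this expectation according to the first times $t_1\le\dots\le t_{N-1}\le i$ at which $H_l$ exceeds $\ell_1,\dots,\ell_{N-1}$. Put $t_0=1$. Each term is at most
$$U_N\mathbf 1\{H>\ell_{N-1}\}\,U_{N-1}\cdots\mathbf 1\{H>\ell_1\}\,U_11,$$
where $U_j=(Pg\mathbf 1\{H\le\ell_j\})^{t_j-t_{j-1}}$ for $j<N$, and $U_N=(Pg)^{i-t_{N-1}}$.

The weight in $U_j$ is at most $e^{\beta K(\theta_j)}$, so Lemma 5 bounds $U_j$ on $L^{p_j}$. By Hölder's inequality, $\mathbf 1\{H>\ell_j\}$ maps $L^{p_j}$ to $L^{p_{j+1}}$ with norm at most $e^{-\ell_j/(2N)}$. Thus
$$\|w_i\|_2\le Cm^{N-1}\exp\Big((i-1)\Lambda-\frac1{2N}\sum_{j<N}\ell_j\Big),\qquad C=C_{\rho,\beta,N}.$$
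By monotonicity, $N^{-1}\sum_{j<N}\ell_j\ge A_u(\mu)-1-u/N$. The Markov property gives
$$\mathbb E\Big[\mathbf 1\{H_i>u-1\}\prod_{l\le m}g(Z_l)\Big]=\langle w_i,g\,w_{m+1-i}\rangle\le e^\kappa\|w_i\|_2\|w_{m+1-i}\|_2.$$
Summing over $i$ and applying Markov's inequality,
$$\mathbb P\big(S_m>x,\ u-1<\max_lH_l\le u\big)\le Cm^{2N-1}e^{u/N}\exp\big(-\beta[\mu x-V\mu^2/2+A_u(\mu)]\big).\tag{12}$$
For $u=\log m$, the same bound holds with the event $\{\max_lH_l\le u\}$, by Lemma 2 and $A_u\le u$.

We now optimize over $\mu$. We have $A_u(\mu)=\int_0^uK^{-1}(\mu Q(s))\,ds$, where $K^{-1}:[0,\kappa]\to[0,1]$ is concave. So $A_u$ extends to a continuous concave function on $[0,\mu_u]$. Also $\mu x-V\mu^2/2=\min_y\{\mu y+(x-y)^2/(2V)\}$. The minimax theorem for continuous concave–convex functions with one compact domain [14] gives
$$\max_{0\le\mu\le\mu_u}\Big[\mu x-\frac{V\mu^2}2+A_u(\mu)\Big]=\inf_{y\in\mathbb R}\Big\{\frac{(x-y)^2}{2V}+\max_{0\le\mu\le\mu_u}[\mu y+A_u(\mu)]\Big\}.$$
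For $y\ge0$ take $\mu=\mu_u$. The cap $u$ in $A_u$ is then inactive, so the inner maximum is at least $J(y)$. For $y<0$ take $\mu=0$, so the braces are at least $x^2/(2V)$. Hence the displayed quantity is at least $R$.

Sum (12) over $u=\log m+k$ for $0\le k\le\lceil R\rceil$, and use $\mathbb P(\max_lH_l>\log m+R)\le e^{-R}$. This gives
$$\mathbb P(S_m>x)\le C(R+2)m^{2N}e^{-(\beta-1/N)R}.$$
Let $m\to\infty$, and then let $N\to\infty$ and $\beta\uparrow1$.

**Lower bound on the probability.** By Lemma 3 it suffices to construct a reversible $\varepsilon$-chain for $J$. Take $\rho'<\rho$ close to $\rho$, with $\cosh b'=1/\rho'$. On the integers $j\ge1$ set
$$h(j)=2b'j,\qquad\pi(j)=\varepsilon'e^{-2b'j},\qquad F(j,j+1)=F(j+1,j)=\frac{\rho'}2\sqrt{\pi(j)\pi(j+1)}.$$
For small $\varepsilon'$, condition (i) holds and Lemma 4 applies with $d=\rho-\rho'$. The constant in (6) is continuous in $\rho$. So it suffices to verify (ii) for $I_{\rho'}^{\rm rev}$ with arbitrarily small slack, and we drop the primes on $\rho$ and $b$.

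Away from $0$, the chain is a random walk $W$ with steps $\pm1$ of probabilities $\rho e^{\mp b}/2$. The logarithmic moment generating function of a step is $s\mapsto\log(\rho\cosh(s-b))$. Its Legendre transform $\mathcal L$ satisfies
$$\mathcal L(\tanh b\theta)=b(1+\theta)\tanh b\theta+K(\theta).$$

Let $\mu$ attain the infimum defining $J(1)$, and put $\chi(\theta)=c(K(\theta)/\mu)^{1/\alpha}$ on $[-1,1]$. The first-order condition is $\int_0^1\chi=\alpha\mu$, so $J(1)=(\alpha+1)\mu$. Define a path $\varphi\ge0$ on $[0,T]$ by
$$t(\theta)=\int_\theta^1\frac{\chi(s)}{2\alpha K(s)}\,ds,\qquad T=t(-1),\qquad\varphi(t(\theta))=\frac{\chi(\theta)}{2b}.$$
The integral converges because $K$ has simple zeros at $\pm1$. The path vanishes at both ends, and $\dot\varphi(t(\theta))=-K'(\theta)/b=\tanh b\theta$. A change of variables and an integration by parts give
$$\int_0^TQ(2b\varphi)\,dt=\int_{-1}^1\frac{\chi}{2\alpha\mu}\,d\theta=1,\qquad \int_0^T\mathcal L(\dot\varphi)\,dt=\int_{-1}^1\Big(\frac\chi2+\frac\chi{2\alpha}\Big)d\theta=J(1).$$

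The lower bound in Mogulskii's theorem [7, Theorem 5.1.2] states that, for $W_0=0$ and every $\zeta>0$,
$$\liminf_n\frac1n\log\mathbb P\Big(\max_{i\le nT}|W_i-n\varphi(i/n)|<\zeta n\Big)\ge-\int_0^T\mathcal L(\dot\varphi)\,dt.$$
Consider the excursions that climb straight to $\lceil\zeta n\rceil$, then have increments in this tube, and then descend straight to $0$. During the middle part they stay strictly above $n\varphi(i/n)$. They have length $O(n)$ and area at least $(1-o(1))n^{\alpha+1}$. Their total probability is at least $\exp(-n[J(1)+O(\zeta)+o(1)])$.

Taking $n=\lceil(1+\zeta)y^{1/(\alpha+1)}\rceil$ with $\zeta$ small verifies (ii). ∎

**Remark 3.** For the lazy chain, $\|P^kf\|_p\le\rho^k\|f\|_p+\|f\|_1$ for every $p\ge1$. So (11) holds with $\kappa$ in place of $K(\theta)$. The proof of the upper bound then applies with $A_u\equiv u$, and gives the last row of the table in Section 3.

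## 6 Conclusion

For tails lighter than $t^{-\gamma}$ with some $\gamma>2$, a variance bound, a right-tail bound and a spectral gap determine an explicit worst-case exponent, and the finite-sample inequality (2) attains it. The sharpness is on the logarithmic scale and for fixed $\rho$; we do not claim that the polynomial prefactor in (2) is optimal. For reversible chains we determined the exponent only for Weibull tails. Whether $I_\rho^{\rm rev}$ gives it for every $I$ remains open.
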